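# Identification of Demand with Endogenous and Nonclassically Mismeasured Expenditure: Slutsky Symmetry under Completeness, Range and Richness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a nonparametric demand system defined by a conditional moment restriction. Total expenditure is endogenous and is reported once, with an error of unknown form. We show that Slutsky symmetry can do the work of a second measurement. With three or more goods and continuously varying prices, it identifies demand, the distribution of true expenditure, and the distribution of the report given the truth, up to one additive constant in log expenditure. The error need not be centered and may be correlated with the budget shares. The result requires a complete instrument, a report that is independent of prices and the instrument given the truth, and smooth demand on a compact expenditure range. It also requires a range condition, which admits ordinary smooth errors but not normal ones, and a richness condition on how Engel curves move with prices. Richness holds for generic smooth preferences and for every addilog system with three distinct exponents. For full-rank exactly aggregable systems, demand is identified under a weaker range condition that admits normal errors.

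**Key Words:** Conditional moment restrictions, endogeneity, nonclassical measurement error, instrumental variable, Slutsky symmetry, Engel curves

## 1 Introduction

Our starting point is the demand model

$$E[Y-h(S,P)\mid Z,P]=0. \tag{1}$$

Here $Y$ contains the budget shares of $n$ goods other than a numeraire, $P$ contains their log relative prices, $S$ is log total expenditure in units of the numeraire, and $Z$ is an instrument such as earnings. The function $h=(h_1,\dots,h_n)$ is unknown. When $S$ is observed, (1) belongs to the class of Newey and Powell (2003) and Ai and Chen (2003), which Blundell, Chen, and Kristensen (2007) apply to Engel curves. Surveys, however, record only an error-laden report $X$ of $S$.

Hausman, Newey, and Powell (1995), Lewbel (1996), and De Nadai and Lewbel (2016) correct Engel curves for errors of specified additive or multiplicative form. Hu and Schennach (2008) allow the error distribution to depend freely on the truth, provided that some measure of its location equals the truth. They require the outcome to be independent of the instrument given the true regressor. Evdokimov and Zeleneev (2024) treat small errors under a mean version of that restriction. Results for continuous endogenous regressors have relied on repeated measurements or a known error law (Song, Schennach, and White (2015), Adusumilli and Otsu (2018)), or on parametric structure (Battistin and De Nadai (2015), Hahn and Ridder (2017)).

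Song (2011) asks whether one instrument can handle both endogeneity and nonclassical error in models such as (1). His first stage maintains the Hu–Schennach exclusion restriction. With a complete instrument, that restriction makes the true regressor exogenous (Proposition 2.1), as DiTraglia and García-Jimeno (2019) observed for a binary regressor. If it is simply dropped, $h$ is not identified (Proposition 2.2). Further information is needed.

We find this information in a restriction that demand analysts already impose. Let a prime denote differentiation in $s$, and let $\partial_j$ denote differentiation in $p_j$. Slutsky symmetry states that

$$\partial_j h_i+h_j h_i'=\partial_i h_j+h_i h_j',\qquad 1\le i,j\le n. \tag{2}$$

Theorem 3.1 shows that (1) and (2) identify $h$, the law of $S$ given $(Z,P)$, and the law of $X$ given $S$, up to a shift of $S$. The main assumptions are completeness of the instrument, exclusion of $(Z,P)$ from the error distribution, smooth demand on a compact expenditure range, a range condition on the error, and richness of price variation. No restriction is placed on the first stage beyond support and completeness, or on the higher moments of the structural error. The report is not assumed to be centered. Thus the theorem recovers consumption inequality even when underreporting varies nonlinearly with expenditure, the concern of Aguiar and Bils (2015). To our knowledge, no earlier result identifies a nonparametric demand system in this setting.

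The argument rests on a contrast: measurement error acts linearly on Engel curves, whereas (2) is quadratic in them. Two observationally equivalent models turn out to be linked by a linear operator that does not depend on prices. If both satisfy (2), the operator preserves the bracket $fg'-gf'$ of any two Engel curves at the same prices. Under richness it then preserves all brackets, and this forces it to be a shift.

Several ingredients have antecedents. Stapleton (1984) uses restrictions from consumer theory to identify errors in variables in a parametric demand model, and Aguiar and Kashaev (2021) test revealed preference under centered errors. Chiappori (1992) recovers an unobserved sharing rule, up to a constant, from integrability conditions. The bracket underlies Gorman's (1981) rank theorem (see Russell (1983)). The principle that a Lie algebra of vector fields determines the underlying space goes back to Shanks and Pursell (1954). Our range condition is of the kind used by Miao, Geng, and Tchetgen Tchetgen (2018).

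Section 2 sets out the model, and Section 3 gives the identification theorem. Section 4 verifies richness. Section 5 treats exactly aggregable Engel curves, and Section 6 concludes. The Mathematical Appendix contains the proofs.

## 2 The Model

The observed variables are $(Y,X,Z,P)$, with $X$ real-valued. Prices take values in an open set $\mathcal P\subset\mathbb R^n$. Let $C^1_b(\mathbb R)$ be the space of bounded functions with a bounded continuous derivative. For a compact interval or box $D$, the space $C^\infty(D)$ carries the topology of uniform convergence of every derivative.

**Definition 2.1** A *structure* consists of a joint distribution of $(Y,S,X,Z,P)$, a function $h$, and a version $K(\cdot\mid s)$ of the distribution of $X$ given $S=s$. We write $K\psi(s)=\int\psi(x)K(dx\mid s)$. Two structures are *equivalent* if they imply the same distribution of $(Y,X,Z,P)$. A structure is *admissible* if it satisfies Assumptions 2.1–2.4.

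**Assumption 2.1** (i) For a closed nondegenerate interval $I$, the pair $(S,P)$ takes values in $I\times\mathcal P$ and has a Lebesgue density that is positive almost everywhere there. (ii) $h\in C^1(I\times\mathcal P)$, the variables $Y$ and $h(S,P)$ are integrable, and (1) holds.

**Assumption 2.2** (i) $X$ is independent of $(Z,P)$ given $S$. (ii) $K\psi\in C^1(I)$ for every $\psi\in C^1_b(\mathbb R)$.

**Assumption 2.3** If $a(S,P)$ is integrable and $E[a(S,P)\mid Z,P]=0$, then $a(S,P)=0$ almost surely.

**Assumption 2.4** Equation (2) holds on $I\times\mathcal P$.

We comment on these in turn. Assumption 2.1 permits any dependence between $S$ and $Y-h(S,P)$ that is compatible with (1). Assumption 2.2 leaves the bias, dispersion and shape of the report free to vary with $S$, and it does not restrict the dependence between $X$ and $Y$. If errors depend on expenditure deflated by a known smooth log index $d(P)$, one can work with $S-d(P)$, $X-d(P)$ and $Y_i-\partial_i d(P)$, since this change preserves (2).

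Assumption 2.3 is the completeness condition of Newey and Powell (2003). For example, let $S=G(m(Z,P)+V)$, where $V$ is standard normal and independent of $(Z,P)$, and $G$ is an increasing diffeomorphism onto the interior of $I$. Then completeness holds if $m(Z,P)$ has a density given $P$.

Assumption 2.4 holds when $h$ is generated by an indirect utility function. It is customary in demand estimation, but it is substantive: under general preference heterogeneity, individual rationality does not imply symmetry of average demand (Lewbel (2001)).

The logarithmic scale of $S$ is not essential. If $S$ is the level of total expenditure and $Y_i$ is the expenditure on good $i$, then (2) is again Slutsky symmetry. In that form, (1) absorbs conditionally mean-zero recording errors in the $Y_i$, even if the same errors enter $X$.

The first result concerns the exclusion restriction in Song (2011, Assumption 3.2(i)), which implies its hypothesis.

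**Proposition 2.1** *Under Assumptions 2.1 and 2.3, if $E[Y\mid S,Z,P]=E[Y\mid S,P]$, then $E[Y-h(S,P)\mid S,P]=0$.*

The second shows that the instrument does not suffice, even with a centering condition.

**Proposition 2.2** *Let Assumptions 2.1–2.3 hold with $I$ compact and $h$ bounded. Suppose that, independently of $(Y,S,Z,P)$, the report equals $S$ with probability $q\in(1/2,1)$ and is otherwise uniform on $I$. Let $\bar h(p)$ be the average of $h(\cdot,p)$ over $I$.*

*(i) The error-free structure with latent expenditure $X$ and demand $\tilde h=\bar h+(h-\bar h)/q$ is equivalent to the true one and satisfies Assumptions 2.1–2.3. In both structures the conditional median of the report equals the truth.*

*(ii) If $h_i(s,p)=g(s,B(p))\,\partial_iB(p)$ for smooth scalar functions $g$ and $B$, both structures are admissible.*

The Engel slopes in the two structures differ by the factor $1/q$. Part (ii) covers all smooth two-good systems, as well as systems in which the non-numeraire goods form a homothetically separable group. Symmetry can therefore help only when the economy has effectively three or more goods.

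## 3 Identification of Demand and Distributions

For functions $f,g$ on $I$, define

$$[f,g]=fg'-gf',\qquad (f\wedge g)(s,t)=f(s)g(t)-g(s)f(t).$$

Equation (2) can then be written as

$$\partial_jh_i(\cdot,p)-\partial_ih_j(\cdot,p)=[h_i(\cdot,p),h_j(\cdot,p)]. \tag{3}$$

For compact $I$, let $C_a^\infty(I^2)$ be the subspace of $F\in C^\infty(I^2)$ with $F(s,t)=-F(t,s)$. The next two assumptions are imposed on the true structure only.

**Assumption 3.1** (i) $I$ is compact and $h\in C^\infty(I\times\mathcal P)$. (ii) For every $f\in C^\infty(I)$ there is $\psi\in C_b^1(\mathbb R)$ with $K\psi=f$.

**Assumption 3.2** The linear span of $\{h_i(\cdot,p)\wedge h_j(\cdot,p):1\le i<j\le n,\ p\in\mathcal P\}$ is dense in $C_a^\infty(I^2)$.

Assumption 3.1(ii) is the range condition. It says that each smooth function of the truth has an unbiased estimator based on the report. The researcher need not know that estimator. The condition holds, together with Assumption 2.2(ii), in the following three families.

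(a) $X=\gamma(S)+\varepsilon$, where $\gamma$ is smooth with $\gamma'\ne0$, and $\varepsilon$ is independent of $S$ with $|Ee^{it\varepsilon}|\ge c_0(1+|t|)^{-b}$ for some $c_0,b>0$. To obtain $\psi$, extend $f\circ\gamma^{-1}$ to a smooth function of compact support and divide its Fourier transform by the characteristic function.

(b) $X=S$ with probability $q(S)>1/2$, and otherwise $X$ has a density $k(\cdot\mid S)$ on $I$, where $q\in C^1(I)$ and $k\in C^1(I^2)$. Then $q^{-1}K$ is the identity plus a strict contraction on $C(I)$. Hence $K\psi=f$ has a continuous solution, and the equation itself shows that the solution is $C^1$.

(c) $X$ is the position, at an independent unit exponential time, of a diffusion started at $S$ with generator $L=a\,d^2/dx^2+b\,d/dx$. Here $a$ and $b$ are smooth and bounded with bounded derivatives, and $\inf a>0$. These errors are continuously distributed, heteroskedastic and skewed. One may take $\psi=f-Lf$ for a smooth, compactly supported extension of $f$.

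Additive normal errors violate the condition, because $K\psi$ is then analytic. They are treated in Section 5.

Assumption 3.2 is the richness condition. It is a completeness requirement in which prices play the role of the instrument and a pair of expenditure levels plays the role of the regressor. It depends only on preferences, $I$ and $\mathcal P$, and it requires $n\ge2$.

Objects belonging to a second structure are marked with a tilde.

**Theorem 3.1** *Let the true structure satisfy Assumptions 2.1–2.4, 3.1 and 3.2. For every admissible structure equivalent to it, there is a constant $c$ with the following properties.*

*(i) $\tilde I=I+c$, and*

$$\tilde h(s+c,p)=h(s,p),\qquad \tilde K(\cdot\mid s+c)=K(\cdot\mid s)\qquad\text{for all } s\in I,\ p\in\mathcal P.$$

*Moreover, $(\tilde S-c,X,Z,P)$ and $(S,X,Z,P)$ have the same distribution.*

*(ii) If in both structures $X$ is independent of $(Y,Z,P)$ given latent expenditure, then $(Y,\tilde S-c,X,Z,P)$ and $(Y,S,X,Z,P)$ have the same distribution.*

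Every shift of $S$ gives an equivalent admissible structure, so the theorem describes the identified set exactly. The constant is a choice of monetary unit. It does not affect scale-invariant inequality measures, or elasticities at a given expenditure quantile. It is fixed by a single restriction, such as $E[X]=E[S]$ or a known value of mean expenditure. By contrast, the Hu–Schennach approach needs a centering restriction at every value of the truth.

Part (i) uses only $E[Y\mid Z,P]$ and the distribution of $(X,Z,P)$, which may come from different samples. Under part (ii), once $c$ is fixed, any further conditional moment restriction on $(Y,S,Z,P)$ can be analyzed as if $S$ were observed.

The theorem also yields a population criterion for the presence of measurement error, a testing problem raised by Song (2011, Section 7.3).

**Corollary 3.1** *Let the assumptions of Theorem 3.1 hold. Suppose that Assumptions 2.1 and 2.3 also hold with $X$ in place of $S$ and some function $h^\dagger$ in place of $h$. Then $h^\dagger$ satisfies Slutsky symmetry if and only if $X-S$ is almost surely constant.*

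Here $h^\dagger$ is the instrumental variable estimand of a researcher who ignores measurement error. Under these assumptions, any nonconstant error makes rational demand appear irrational.

## 4 Richness of Price Variation

Let $n\ge2$, let $I$ be a compact interval, and let $\mathcal P$ be the interior of a compact box $Q$. Define

$$\mathcal V=\{V\in C^\infty(I\times Q):V'>0\}.$$

This set is open in a Fréchet space, so it is a Baire space. Each indirect utility function $V\in\mathcal V$ generates shares $h_i^V=-\partial_iV/V'$ that satisfy (2).

**Theorem 4.1** *For all $V$ in a dense $G_\delta$ subset of $\mathcal V$, the functions $h_1^V(\cdot,p)\wedge h_2^V(\cdot,p)$, $p\in\mathcal P$, span a dense subspace of $C_a^\infty(I^2)$. In particular, Assumption 3.2 holds for these $V$.*

Positive shares and a negative definite Slutsky matrix for the non-numeraire goods, throughout $I\times Q$, define a nonempty open subset of $\mathcal V$. Richness is therefore generic among regular preferences as well. The box $Q$ may be arbitrarily small.

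Richness can also be verified for a standard specification. Houthakker's (1960) addilog system has indirect utility

$$V(s,p)=\sum_{k=0}^n\frac{\alpha_k}{\beta_k}e^{\beta_k(s-p_k)},\qquad p_0=0,\quad \alpha_k>0,\quad\beta_k\neq0. \tag{4}$$

**Theorem 4.2** *If at least three of $\beta_0,\dots,\beta_n$ are distinct, the demand system generated by (4) satisfies Assumption 3.2 for every compact nondegenerate interval $I$ and every nonempty open $\mathcal P$.*

## 5 Exactly Aggregable Engel Curves

Most estimated demand systems have Engel curves in a fixed finite-dimensional space, so they cannot satisfy Assumption 3.2. For them a finite-dimensional version of the argument applies. Let $g=(g_1,\dots,g_r)^\top$ be one of

$$(1,s),\quad(1,s,s^2),\quad(1,e^{\kappa s}),\quad(1,e^{\kappa s},e^{-\kappa s}),\quad(1,\cos\kappa s,\sin\kappa s), \tag{5}$$

with $\kappa\ne0$. These are the bases of the nonhomothetic full-rank exactly aggregable systems (Gorman (1981), Lewbel (1990)). The first two give the almost ideal system of Deaton and Muellbauer (1980) and its quadratic extension by Banks, Blundell, and Lewbel (1997).

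**Assumption 5.1** (i) $h_i(s,p)=a_i(p)^\top g(s)$ with $a_i\in C^1(\mathcal P)$. (ii) The matrices $a_i(p)a_j(p)^\top-a_j(p)a_i(p)^\top$, over all $i,j,p$, span the antisymmetric $r\times r$ matrices.

**Assumption 5.2** There is $\psi=(1,\psi_2,\dots,\psi_r)^\top$ with $\psi(X)$ integrable and $E[\psi(X)\mid S]=g(S)$.

Assumption 5.1(ii) is what we mean by full rank. It holds if $a_1(p),\dots,a_n(p)$ span $\mathbb R^r$ at a single price vector. Assumption 5.2 asks for at most two unbiased estimators, and $I$ may be unbounded. In the quadratic case, it holds for any classical error with finite variance, including a normal one.

Under these assumptions, the true coefficients solve

$$E[Y_i\mid Z,P]=a_i(P)^\top E[\psi(X)\mid Z,P],\qquad i=1,\dots,n. \tag{6}$$

**Theorem 5.1** *Let the true structure satisfy Assumptions 2.1–2.4, 5.1 and 5.2, and extend $h$ to all real $s$ by its formula.*

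*(i) For every equivalent admissible structure, exactly aggregable or not, there is a constant $c$ such that $\tilde h(s,p)=h(s-c,p)$ on $\tilde I\times\mathcal P$ and $\tilde E[g(\tilde S-c)\mid Z,P]=E[g(S)\mid Z,P]$.*

*(ii) Let $h_i^\circ=a_i^{\circ\top}g$ satisfy (2) and Assumption 5.1. Let $\psi^\circ=(1,\psi_2^\circ,\dots,\psi_r^\circ)^\top$ have $\psi^\circ(X)$ integrable, with $E\psi_2^\circ(X)>0$ in the two real exponential cases. If $(a^\circ,\psi^\circ)$ solves (6), then $h(s,p)=h^\circ(s-c,p)$ for a constant $c$.*

In the quadratic case, part (i) identifies the conditional variance of true log expenditure as well as demand. Part (ii) suggests a one-step estimator. Equation (6) is a conditional moment restriction in observed variables, with at most two unknown functions of $X$. For parametric $a_i$ it has the form studied by Ai and Chen (2003), and no latent density has to be estimated. We do not verify their conditions for asymptotic normality here.

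A simple case displays the mechanism. Let $h_i=a_{i1}+a_{i2}s+a_{i3}s^2$, and let the error be classical with mean zero and variance $\sigma^2$. Then $h_i^\dagger=h_i-\sigma^2a_{i3}$ solves the instrumental variable equation with $X$ in place of $S$. The $s^2$ terms of (3) give $\partial_ja_{i3}-\partial_ia_{j3}=a_{i2}a_{j3}-a_{j2}a_{i3}$, so

$$\partial_jh_i^\dagger-\partial_ih_j^\dagger-[h_i^\dagger,h_j^\dagger]=-2\sigma^2(a_{i2}a_{j3}-a_{j2}a_{i3}).$$

Whenever the term in parentheses is nonzero, the error variance can be read off the apparent violation of symmetry.

## 6 Summary and Concluding Remarks

Under completeness, range and richness conditions, and with an error distribution that does not depend on prices or the instrument, Slutsky symmetry identifies demand and the distribution of true expenditure up to a monetary unit. This holds although expenditure is endogenous and its single report is systematically wrong. Richness is generic, and full-rank exactly aggregable demand is identified without it.

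The results have limits. They require continuous price variation, and they do not apply to a single cross section at common prices. Normal errors are covered only for exactly aggregable demand. Richness is sufficient but is not shown to be necessary. Like completeness, it says nothing about the strength of identification, and convergence rates remain to be studied.

## A Mathematical Appendix

Expectations under a second structure are written $\tilde E$. For integrable functions of the observed variables, they agree with $E$.

**Proof of Proposition 2.1** Put $a(S,P)=E[Y\mid S,P]-h(S,P)$. Iterated expectations and the hypothesis give $E[a(S,P)\mid Z,P]=E[Y-h(S,P)\mid Z,P]=0$. Apply Assumption 2.3 to each component. □

**Proof of Proposition 2.2** (i) We have $K\tilde h(\cdot,p)=q\tilde h+(1-q)\bar h=h(\cdot,p)$, so $E[Y-\tilde h(X,P)\mid Z,P]=0$. The support and smoothness conditions are immediate, and the statement on medians follows from $q>1/2$.

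For completeness, let $a(X,P)$ be integrable with zero mean given $(Z,P)$. Let $\bar a(p)$ be the average of $a(\cdot,p)$ over $I$. Assumption 2.3 gives $qa(s,p)+(1-q)\bar a(p)=0$ almost everywhere. Averaging over $s$ gives $\bar a=0$, and hence $a=0$.

(ii) For such $h$,

$$\partial_jh_i+h_jh_i'=(g_B+gg')\,\partial_iB\,\partial_jB+g\,\partial_i\partial_jB,$$

where $g_B$ is the derivative in the second argument. This is symmetric in $(i,j)$. The function $\tilde h$ has the same form, so it is symmetric too. □

**Proof of Theorem 3.1** Fix an equivalent admissible structure.

*Step 1: The linking operator.* Let $\mathcal C$ be the space of bounded $C^1$ functions on $\tilde I$. Equip it with uniform convergence of functions and locally uniform convergence of first derivatives, which makes it a Fréchet space.

For $f\in C^\infty(I)$, choose $\psi\in C^1_b(\mathbb R)$ with $K\psi=f$, and put $Af=\tilde K\psi\in\mathcal C$. Assumption 2.2, applied in both structures, gives

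$$\tilde E[(Af)(\tilde S)\mid Z,P]=E[\psi(X)\mid Z,P]=E[f(S)\mid Z,P]. \tag{7}$$

By completeness and full support in the second structure, at most one bounded continuous function has this conditional expectation. Hence $Af$ does not depend on the choice of $\psi$. It follows that $A$ is linear and $A1=1$.

Suppose that $f_m\to f$ in $C^\infty(I)$ and $Af_m\to u$ in $\mathcal C$. Passing to the limit in (7) and using uniqueness gives $u=Af$. By the closed graph theorem, $A:C^\infty(I)\to\mathcal C$ is continuous.

*Step 2: The operator maps Engel curves to Engel curves.* Put $u_i(\cdot,p)=Ah_i(\cdot,p)$. The map $p\mapsto h_i(\cdot,p)$ is continuously differentiable into $C^\infty(I)$. Hence $p\mapsto u_i(\cdot,p)$ is continuously differentiable into $\mathcal C$, and $\partial_ju_i(\cdot,p)=A\,\partial_jh_i(\cdot,p)$.

Let $C\subset\mathcal P$ be compact. Partition it into finitely many Borel sets $C_m$ of small diameter, and choose $p_m\in C_m$. Apply (7) to $h_i(\cdot,p_m)$, multiply by $1\{P\in C_m\}$, and sum over $m$. Both $h_i(\cdot,p)$ and $u_i(\cdot,p)$ are uniformly continuous in $p\in C$ for the supremum norm. Letting the diameters tend to zero therefore gives, on $\{P\in C\}$,

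$$\tilde E[u_i(\tilde S,P)\mid Z,P]=E[h_i(S,P)\mid Z,P]=E[Y_i\mid Z,P]=\tilde E[\tilde h_i(\tilde S,P)\mid Z,P].$$

Apply completeness to $1\{P\in C\}(u_i-\tilde h_i)$. Since $C$ is arbitrary and both functions are continuous,

$$\tilde h_i(\cdot,p)=Ah_i(\cdot,p),\qquad \partial_j\tilde h_i(\cdot,p)=A\,\partial_jh_i(\cdot,p)\qquad\text{for all }p\in\mathcal P. \tag{8}$$

*Step 3: The operator preserves brackets.* Apply $A$ to (3), and use (8) and the symmetry of $\tilde h$. For every $p$, this gives

$$A[h_i,h_j]=\partial_j\tilde h_i-\partial_i\tilde h_j=[\tilde h_i,\tilde h_j]=[Ah_i,Ah_j]. \tag{9}$$

Fix $v\in\tilde I$. The functionals $\ell_0(f)=(Af)(v)$ and $\ell_1(f)=(Af)'(v)$ are continuous on $C^\infty(I)$. Hence

$$\Lambda(F)=\ell_0\Big(s\mapsto \frac{\partial F}{\partial t}(s,s)\Big)-\ell_0\Big(s\mapsto\ell_1\big(F(s,\cdot)\big)\Big)$$

is a continuous linear functional on $C^\infty(I^2)$. Direct substitution gives

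$$\Lambda(f\wedge g)=(A[f,g])(v)-[Af,Ag](v).$$

By (9), $\Lambda$ vanishes on every $h_i(\cdot,p)\wedge h_j(\cdot,p)$. By Assumption 3.2, it vanishes on $C_a^\infty(I^2)$. Since $v$ is arbitrary,

$$A[f,g]=[Af,Ag]\qquad\text{for all }f,g\in C^\infty(I). \tag{10}$$

*Step 4: The operator is a shift.* Let $m_k=A(s^k)$, so that $m_0=1$. For $k\ge1$, the identity $[1,s^k]=ks^{k-1}$ and (10) give $m_k'=km_{k-1}$. In particular, $m_1(s)=s-c$ for some constant $c$.

The identity $[s,s^k]=(k-1)s^k$ and (10) give $m_1m_k'-m_k=(k-1)m_k$. Substituting $m_k'=km_{k-1}$ yields $m_k=m_1m_{k-1}$. Therefore

$$m_k(s)=(s-c)^k\qquad\text{for all }k\ge0. \tag{11}$$

Since $m_1\in\mathcal C$ is bounded, $\tilde I$ is bounded. By (7) and (11), the bounded variables $\tilde S-c$ and $S$ have the same moments given $(Z,P)$. They thus have the same conditional distribution, and $\tilde I=I+c$. The uniqueness in Step 1 now gives $Af=f(\cdot-c)$ for every $f$. By (8), $\tilde h(s+c,p)=h(s,p)$.

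*Step 5: The error distribution.* For $\psi\in C_b^1(\mathbb R)$, both $(\tilde K\psi)(\tilde S)$ and $(K\psi)(\tilde S-c)$ have conditional mean $E[\psi(X)\mid Z,P]$. Completeness and continuity give $(\tilde K\psi)(s+c)=(K\psi)(s)$ on $I$. Such functions $\psi$ determine probability measures, so $\tilde K(\cdot\mid s+c)=K(\cdot\mid s)$. Together with Assumption 2.2(i) and Step 4, this proves (i).

For (ii), take $f$ and $\psi$ as in Step 1. The stronger conditional independence gives

$$\tilde E[f(\tilde S-c)\mid Y,Z,P]=E[\psi(X)\mid Y,Z,P]=E[f(S)\mid Y,Z,P].$$

Thus $(Y,\tilde S-c,Z,P)$ and $(Y,S,Z,P)$ have the same law. In both structures, the law of $X$ given these variables is $K$. □

**Proof of Corollary 3.1** If $h^\dagger$ satisfies (2), the structure with $\tilde S=X$ and demand $h^\dagger$ is admissible and equivalent to the true one. By Theorem 3.1, $K(\cdot\mid s)$ is the point mass at $s+c$. Conversely, if $X=S+c$, completeness gives $h^\dagger(s+c,p)=h(s,p)$, so $h^\dagger$ satisfies (2). □

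**Proof of Theorem 4.1** Write $D^V(p)=h_1^V(\cdot,p)\wedge h_2^V(\cdot,p)$. For monomials $f,g$ and an integer $m\ge1$, let $\mathcal G(f,g,m)$ be the set of $V\in\mathcal V$ for which some finite linear combination of the $D^V(p)$, $p\in\mathcal P$, is at distance less than $1/m$ from $f\wedge g$ in $C^m(I^2)$.

Each of these sets is open, because $V\mapsto D^V(p)$ is continuous. Antisymmetric polynomials are dense in $C_a^\infty(I^2)$, so every $V$ in the intersection of these countably many sets has the stated property. By Baire's theorem, it suffices to show that each $\mathcal G(f,g,m)$ is dense.

Fix $V\in\mathcal V$ and an integer $r\ge1$, and write $h=h^V$. We construct elements of $\mathcal G(f,g,m)$ that converge to $V$ in $C^r(I\times Q)$. This is enough, since every neighborhood of $V$ contains a $C^r$ ball for some $r$.

Let $N=2r+1$, and let $e_1,e_2$ be the first two unit vectors. Choose $3N$ distinct real numbers $t_{\sigma k}$, indexed by $\sigma\in\{-1,0,1\}$ and $k=1,\dots,N$. Choose smooth compactly supported functions $\chi_1,\chi_2$ on $\mathbb R^n$ with

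$$\chi_l(t_{\sigma k}e_1)=0,\qquad\nabla\chi_l(t_{\sigma k}e_1)=\sigma e_l,\qquad l=1,2.$$

Fix $p^0\in\mathcal P$. For small $\rho>0$, put $\delta=\rho^r$ and $p_{\sigma k}=p^0+\rho t_{\sigma k}e_1$, and define

$$V_\rho(s,p)=V(s,p)-\delta\rho\,V'(s,p)\Big\{\chi_1\Big(\frac{p-p^0}{\rho}\Big)f(s)+\chi_2\Big(\frac{p-p^0}{\rho}\Big)g(s)\Big\}.$$

Then $\|V_\rho-V\|_{C^r}=O(\rho)$, so $V_\rho\in\mathcal V$ for small $\rho$.

At $p=p_{\sigma k}$, the expression in braces vanishes for all $s$. At these prices, therefore,

$$V_\rho'=V',\qquad h_1^{V_\rho}=h_1+\sigma\delta f,\qquad h_2^{V_\rho}=h_2+\sigma\delta g.$$

Hence $D^{V_\rho}(p_{\sigma k})=\Phi_\sigma(p_{\sigma k})$, where

$$\Phi_\sigma(p)=\big(h_1(\cdot,p)+\sigma\delta f\big)\wedge\big(h_2(\cdot,p)+\sigma\delta g\big).$$

The map $\Phi_\sigma$ is smooth into $C^m(I^2)$, with derivatives bounded uniformly in $\delta\le1$.

Choose weights $w_{\sigma k}$ with $\sum_kw_{\sigma k}t_{\sigma k}^j=1\{j=0\}$ for $j=0,\dots,N-1$. They exist because the Vandermonde matrix is nonsingular, and they do not depend on $\rho$. By Taylor's theorem,

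$$R_\sigma\equiv\sum_kw_{\sigma k}D^{V_\rho}(p_{\sigma k})=\Phi_\sigma(p^0)+O(\rho^N)\quad\text{in }C^m(I^2).$$

Since $\Phi_1+\Phi_{-1}-2\Phi_0=2\delta^2f\wedge g$, we obtain

$$\frac{R_1+R_{-1}-2R_0}{2\delta^2}=f\wedge g+O(\rho^{N-2r})=f\wedge g+O(\rho).$$

Thus $V_\rho\in\mathcal G(f,g,m)$ for all small $\rho$. □

**Proof of Theorem 4.2** Choose indices $i,j,l$ with distinct exponents and $i,j\ge1$. Put

$$D_\tau(s)=\sum_{k=0}^n\tau_ke^{\beta_ks},\qquad W=e^{\beta_is}\wedge e^{\beta_js}.$$

The shares are $h_k=\tau_ke^{\beta_ks}/D_\tau$, with $\tau_k=\alpha_ke^{-\beta_kp_k}$. As $p$ ranges over $\mathcal P$, the rays through $\tau$ fill an open cone in $\mathbb R^{n+1}$.

Let $\Lambda$ be a continuous linear functional on $C^\infty(I^2)$ that annihilates every $h_i(\cdot,p)\wedge h_j(\cdot,p)$. By the Hahn–Banach theorem, it suffices to show that $\Lambda$ vanishes on $C_a^\infty(I^2)$. Extend $\Lambda$ complex linearly and define

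$$F(\tau)=\Lambda\Big(\frac{W(s,t)}{D_\tau(s)D_\tau(t)}\Big).$$

The function $F$ is holomorphic on the open set of complex $\tau$ for which $D_\tau$ has no zero in $I$. It is homogeneous of degree $-2$ and vanishes on the cone just described. By analyticity, it vanishes on the convex open set $\{\tau\in\mathbb R^{n+1}:D_\tau>0\text{ on }I\}$. By homogeneity, it then vanishes at every real $\tau$ for which $D_\tau$ has no zero in $I$.

We next parametrize $D_\tau$ by two of its zeros. Define

$$\Delta(s,r,w)=\frac{\det\big(e^{\beta_kx}\big)_{x\in(s,r,w),\,k\in(i,j,l)}}{(s-r)(s-w)(r-w)}.$$

This function is entire and symmetric. It is nonzero at all real arguments, because by Rolle's theorem a nontrivial real combination of three distinct exponentials has at most two real zeros, counted with multiplicity. It is therefore nonzero on $U^3$, where $U=\{z\in\mathbb C:\operatorname{dist}(z,I)<\eta\}$ and $\eta$ is small.

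Expanding the determinant along the row of $s$ gives

$$(s-r)(s-w)\Delta(s,r,w)=D_{\tau(r,w)}(s)$$

for an entire map $\tau(r,w)$ that is real at real arguments. For $r,w\in U\setminus I$, this function has no zero in $I$. Thus $F(\tau(r,w))$ is holomorphic on the connected set $(U\setminus I)^2$. It vanishes when $r$ and $w$ are real, so it vanishes identically.

Write $W(s,t)=(s-t)W_0(s,t)$. The function $W_0$ is smooth, symmetric and nowhere zero on $I^2$. We use the identity

$$\frac{(r-w)(s-t)}{(s-r)(s-w)(t-r)(t-w)}=\frac1{(w-s)(r-t)}-\frac1{(r-s)(w-t)}.$$

Let $\varphi$ be an antisymmetric polynomial. Multiply $F(\tau(r,w))=0$ by $(r-w)\varphi(r,w)$, and integrate in $r$ and $w$ around a simple contour in $U\setminus I$ that encloses $I$. The integrand is continuous with values in $C^\infty(I^2)$, so $\Lambda$ commutes with the integrals. Cauchy's formula and the identity give

$$\Lambda(M\varphi)=0,\qquad M(s,t)=\frac{W_0(s,t)}{\Delta(s,s,t)\,\Delta(s,t,t)}.$$

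The function $M$ is smooth, symmetric and nowhere zero, so multiplication by $M$ is an automorphism of $C_a^\infty(I^2)$. The functions $M\varphi$ are therefore dense in that space, and $\Lambda$ vanishes on it. □

The following lemma gives both parts of Theorem 5.1.

**Lemma A.1** *Let $h_i=a_i^\top g$ satisfy (2) and Assumption 5.1. Let $J$ be a nondegenerate interval, and let $H\in C^1(J\times\mathcal P)$ satisfy (2). Suppose that $H_i(s,p)=a_i(p)^\top u(s)$ almost everywhere, for a measurable $u=(1,u_2,\dots,u_r)^\top$. In the two real exponential cases, suppose also that $u_2>0$ on a set of positive measure. Then $u(s)=g(s-c)$ almost everywhere, for some constant $c$.*

**Proof of Lemma A.1** By Assumption 5.1(ii), the vectors $a_i(p)$ span $\mathbb R^r$. By Fubini's theorem and continuity of the $a_i$, we can choose $r$ linearly independent ones at prices where $H_i(\cdot,p)=a_i(p)^\top u$ holds for almost all $s$. Hence $u$ has a $C^1$ version, for which the equality holds everywhere.

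Let $\mathcal L$ be the span of $g_1,\dots,g_r$. Direct calculation shows that $\mathcal L$ is closed under brackets. Define a linear map $A$ on $\mathcal L$ by $Ag_k=u_k$. As in (9), symmetry of $h$ and $H$ gives $A[h_i,h_j]=[Ah_i,Ah_j]$ at every $p$.

The map $(f_1,f_2)\mapsto A[f_1,f_2]-[Af_1,Af_2]$ is bilinear and antisymmetric. By Assumption 5.1(ii), it vanishes on $\mathcal L\times\mathcal L$. Since $A1=1$, it follows that $(Af)'=A(f')$ for $f\in\mathcal L$.

In the two polynomial cases, the calculation leading to (11) proves the claim.

For $g=(1,e^{\kappa s})$, we obtain $Ae^{\kappa s}=\lambda e^{\kappa s}$ with $\lambda>0$. Write $\lambda=e^{-\kappa c}$.

For $g=(1,e^{\kappa s},e^{-\kappa s})$, we obtain $Ae^{\pm\kappa s}=\lambda_\pm e^{\pm\kappa s}$ with $\lambda_+>0$. The identity $[e^{\kappa s},e^{-\kappa s}]=-2\kappa$ gives $\lambda_+\lambda_-=1$. Hence $\lambda_\pm=e^{\mp\kappa c}$ for some $c$.

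In the trigonometric case, extend $A$ complex linearly and repeat the last argument with $\sqrt{-1}\,\kappa$ in place of $\kappa$. Now $\lambda_-=\overline{\lambda_+}$, so $|\lambda_+|=1$. The multipliers again correspond to a real shift. □

**Proof of Theorem 5.1** (i) Put $u=\tilde K\psi$, which is defined almost everywhere on $\tilde I$ and has $u(\tilde S)$ integrable. By (6) and Assumption 2.2(i),

$$a_i(P)^\top\tilde E[u(\tilde S)\mid Z,P]=E[Y_i\mid Z,P]=\tilde E[\tilde h_i(\tilde S,P)\mid Z,P].$$

Completeness, applied on each event $\{P\in C\}$ with $C$ compact, gives $\tilde h_i=a_i^\top u$ almost everywhere. In the real exponential cases, $\tilde Eu_2(\tilde S)=Ee^{\kappa S}>0$. Lemma A.1 gives $u=g(\cdot-c)$. The first conclusion follows by continuity. The second follows from

$$\tilde E[u(\tilde S)\mid Z,P]=E[\psi(X)\mid Z,P]=E[g(S)\mid Z,P].$$

(ii) Put $u=K\psi^\circ$. The same completeness argument, now in the true structure, gives $h_i=a_i^{\circ\top}u$ almost everywhere. In the real exponential cases, $Eu_2(S)=E\psi_2^\circ(X)>0$. Apply Lemma A.1 to the system $h^\circ$, with $H=h$. This gives $h(s,p)=h^\circ(s-c,p)$ on $I\times\mathcal P$, and hence for all $s$ by analyticity. □
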